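# Transfinite Incremental Learning in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** From a small initialization, a diagonal linear network (DLN) trained on a least-squares loss passes through finitely many plateaus. We determine what remains of this description when the matrix driving the dynamics is positive definite but not symmetric, as in temporal-difference learning. The limit trajectory still exists and still jumps between fixed points. However, the jumps can accumulate, their accumulation points can accumulate, and so on. In dimension $d\ge4$, the largest possible number of nested levels of accumulation is exactly $d-3$. Moreover, an exponentially small asymmetry suffices to produce infinitely many plateaus: the critical angle of asymmetry lies between $\pi2^{-d}$ and $\pi2^{-\lfloor d/2\rfloor}$.

## 1. Introduction

Neural networks started from small weights often learn in stages, with long plateaus separated by fast transitions. DLNs are one of the few models in which these stages can be computed. For anti-correlated features, Berthier (2023) proved that the trajectory converges, on a logarithmic time scale, to a step function with at most $d$ jumps. Pesme and Flammarion (2023) treated features in general position. Coordinates may then be deactivated, but the jumps remain finite in number, because each of them decreases the loss.

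Berthier's argument suggests that no loss is needed. He reads the dynamics as a Lotka–Volterra system, and he relies on a linear complementarity problem and on a Lyapunov function of Goh. Both tools require a positive definite matrix, but neither requires a symmetric one. Nonsymmetric positive definite matrices arise when a DLN is trained by temporal-difference (TD) learning.

In this paper, we find how far the description extends in this direction. The convergence to a process that jumps between fixed points holds for every positive definite matrix. The finiteness of the set of jumps does not. Our main result measures this failure exactly: the jump times form a well-ordered set, whose order type can exceed $\omega^{d-3}$ but is always below $\omega^{d-2}$, for $d\ge4$. Thus each additional coordinate can repeat infinitely often a process as complex as anything the previous coordinates could produce.

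Our second result shows that finiteness in the symmetric case is fragile. It survives an asymmetry of angle less than $\pi2^{-d}$, but not one of angle greater than $\pi2^{-\lfloor d/2\rfloor}$. Consequently, TD learning can have transfinitely many plateaus for every positive discount factor.

Section 2 states the results and Section 3 compares them with earlier work. Sections 4–7 contain the proofs.

*Notations.* We write $[d]=\{1,\dots,d\}$, $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Inequalities between vectors are coordinatewise. The symbols $\theta_I$ and $M_{II}$ denote subvectors and submatrices, and $\operatorname{supp}\theta=\{i:\theta_i\neq0\}$. Vectors are padded with zeros when needed. The norm $\|\cdot\|$ is the Euclidean or operator norm.

## 2. Main Results

### 2.1 Setting

Given $M\in\mathbb R^{d\times d}$ and $r\in\mathbb R^d$, we study
$$\frac{d\theta_i}{dt}=-\theta_i\,g_i(\theta),\qquad g(\theta)=M\theta-r. \tag{1}$$
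Let $\theta^{(\varepsilon)}$ be the solution with $\theta_i^{(\varepsilon)}(0)=C_i\varepsilon^{k_i}$, where $C_i>0$. Small initialization corresponds to $k>0$, but it is convenient to allow $k\ge0$.

When $M=X^\top X$ and $r=X^\top y$, Equation (1) is the gradient flow of the least-squares loss under the DLN parametrization $\theta_i=u_i^2/4$.

For TD learning, consider a stationary irreducible Markov chain $(Y_0,Y_1,\dots)$ on a finite set, linearly independent features $\psi=(\psi_1,\dots,\psi_d)$, a reward $\rho$ and a discount factor $\gamma\in(0,1)$. Model the value function by $V_u=\sum_i\theta_i\psi_i$, again with $\theta_i=u_i^2/4$. The mean TD(0) dynamics are
$$\frac{du}{dt}=\mathbb E\big[\big(\rho(Y_0)+\gamma V_u(Y_1)-V_u(Y_0)\big)\nabla_uV_u(Y_0)\big].$$
They give (1) with
$$M=\mathbb E\big[\psi(Y_0)\big(\psi(Y_0)-\gamma\psi(Y_1)\big)^\top\big],\qquad r=\mathbb E[\rho(Y_0)\psi(Y_0)].$$

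### 2.2 Assumptions

We make a single assumption.

**(P)** There is $\lambda>0$ such that $\langle x,Mx\rangle\ge\lambda\|x\|^2$ for all $x\in\mathbb R^d$.

The assumptions of Berthier (2023) are that $M=X^\top X$, that $r=X^\top y>0$, and that $M_{ij}\le0$ for $i\ne j$. They imply (P).

Let $S$ and $A$ be the symmetric and skew-symmetric parts of $M$. We measure asymmetry by the *angle*
$$\varphi(M)=\arctan\|S^{-1/2}AS^{-1/2}\|=\max_{c\in\mathbb C^d\setminus\{0\}}|\arg(c^*Mc)|.$$
The angle vanishes exactly for symmetric matrices. It is continuous in $M$, and invariant under congruences $M\mapsto D^\top MD$ with $D$ invertible. It also identifies the matrices produced by TD learning.

**Proposition 1.** *A TD problem with discount factor $\gamma$ satisfies (P) and $\sin\varphi(M)\le\gamma$. Conversely, if (P) holds and $\sin\varphi(M)<\gamma<1$, then for every $r$ the pair $(M,r)$ comes from a TD problem with discount factor $\gamma$.*

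The proof is in Appendix A.

### 2.3 Statement of the Results

We first describe the fixed points that can be visited. Under (P), for each $I\subset[d]$, the linear complementarity problem
$$\theta\ge0,\qquad\theta_{I^c}=0,\qquad g(\theta)_I\ge0,\qquad\langle\theta,g(\theta)\rangle=0 \tag{2}$$
has a unique solution (Cottle et al., 2009, Theorem 3.1.6). We denote it by $\theta_*^I$. It is a fixed point of (1), and its support may be smaller than $I$. By uniqueness,
$$\operatorname{supp}\theta_*^I\subset I'\subset I\quad\Longrightarrow\quad\theta_*^{I'}=\theta_*^I. \tag{3}$$

A *path* from $k\ge0$ is a pair $(w,\theta)$, with $\theta$ measurable and locally bounded, such that
$$w(s)=k+\int_0^sg(\theta(s'))\,ds',\qquad w\ge0,\qquad\theta\ge0,\qquad\langle w,\theta\rangle=0\ \text{ a.e.} \tag{4}$$
The variable $w$ records orders of magnitude: $\theta_i^{(\varepsilon)}\approx\varepsilon^{w_i}$. We write $Z(s)=\{i:w_i(s)=0\}$, and we call $i$ *active* at time $s$ if $\theta_i(s)>0$.

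**Theorem 1.** *Assume (P). There is a unique path from each $k\ge0$, up to modifying $\theta$ on a null set, and one can take $\theta(s)=\theta_*^{Z(s)}$ for all $s$. Let $\mathcal J$ be the set of discontinuities of this function, called jumps.*

1. *The set $\mathcal J$ is compact and well-ordered, and $\theta(s)=\theta_*^{[d]}$ for all large $s$.*
2. *As $\varepsilon\to0$, $\theta^{(\varepsilon)}(s\log\frac1\varepsilon)\to\theta(s)$ uniformly on compact subsets of $(0,\infty)\setminus\mathcal J$.*
3. *The average of $\theta^{(\varepsilon)}$ over $[0,s\log\frac1\varepsilon]$ converges to $\frac1s\int_0^s\theta$, uniformly on compact subsets of $(0,\infty)$.*

Under anti-correlation, symmetry plays no role in the number of jumps.

**Proposition 2.** *Assume (P) and $M_{ij}\le0$ for $i\ne j$. Then $\theta(s)$ is nondecreasing and has at most $d$ jumps.*

The proof is in Appendix B. Without anti-correlation, $\mathcal J$ can be infinite, as a classical spiral shows (see Section 3). Take
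$$M=\begin{pmatrix}1&2&-1\\-1&1&2\\2&-1&1\end{pmatrix},\qquad r=\mathbf 1,\qquad k=(1,3,1). \tag{5}$$
Then $\theta=0$ on $[0,1)$. Afterwards $\theta$ takes the values $e_1,e_2,e_3,e_1,\dots$ for durations $1,\frac12,\frac14,\frac18,\dots$, and it equals $\frac12\mathbf 1$ from time $3$ on.

To describe how much more can happen, set $\mathcal J^{(0)}=\mathcal J$ and let $\mathcal J^{(q+1)}$ be the set of accumulation points of $\mathcal J^{(q)}$. A jump in $\mathcal J^{(q)}$ is said to have *order at least $q$*. The *order* of a path is the largest $q$ with $\mathcal J^{(q)}\neq\emptyset$, and is $0$ if $\mathcal J$ is finite. For $q\ge1$, a path has order $q$ exactly when the order type of $\mathcal J$ lies strictly between the ordinals $\omega^q$ and $\omega^{q+1}$.

**Theorem 2.** *Under (P), the largest possible order of a path in dimension $d$ is*
$$0\ \text{ if }d\le2,\qquad1\ \text{ if }d=3,\qquad d-3\ \text{ if }d\ge4.$$
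*It is attained with $r>0$ and $k=\mathbf 1$.*

By Theorem 1, each of these plateaus is followed by the differential equation (1) for a time proportional to $\log\frac1\varepsilon$, once $\varepsilon$ is small enough.

We next ask how much asymmetry is needed.

**Theorem 3.**

1. *If (P) holds and $\varphi(M)<\pi2^{-d}$, then every path has fewer than $2^d$ jumps.*
2. *Let $m\ge2$, $q\ge1$ and $\varphi>\pi2^{-m}$. In dimension $d=2mq$, there are $M$ satisfying (P) and $r\ge0$ such that $\varphi(M)<\varphi$ and the path from $\mathbf 1$ has order at least $q$.*

Take $q=1$, and add a decoupled coordinate when $d$ is odd. It follows that, for $d\ge4$, the infimum of the angles that allow infinitely many jumps lies in $[\pi2^{-d},\pi2^{-\lfloor d/2\rfloor}]$.

**Corollary 1 (TD learning).** *Consider TD problems with $d$ features and discount factor $\gamma$.*

1. *If $\gamma<\sin(\pi2^{-d})$, the limit trajectory has finitely many plateaus.*
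2. *If $m\ge2$ and $\gamma>\sin(\pi2^{-m})$, an order at least $q$ occurs with $d=2mq$.*
3. *For $d\ge4$, the order never exceeds $d-3$. This value occurs for every $\gamma$ close enough to $1$.*

## 3. Related Work

*Diagonal linear networks.* After Berthier (2023) and Pesme and Flammarion (2023), Berthier (2025) used the system (4), under the name of linear complementarity problem with derivatives, to compare DLNs with the lasso. Berthier and Pillaud-Vivien (2026) proved convergence to such limits for general mirror flows. These works concern symmetric matrices; the last one relies on the theory of subgradient flows. In Theorem 1, the logarithmic variables, the compactness argument and the use of the function of Goh (1979) come from Berthier (2023). We replace his monotonicity arguments by Lemma 1.

*Reflected processes.* Solutions of (4) are known in queueing theory as fluid paths. The anti-correlated case corresponds to the reflection matrices of Harrison and Reiman (1981), and we do not regard Proposition 2 as new. Three-dimensional spirals were found by Bernard and El Kharroubi (1991). Inward spirals such as (5) are described by Bramson et al. (2010, Section 3), following El Kharroubi, Ben Tahar and Yaacoubi. They have order one. We know of no earlier fluid path of higher order with a positive definite matrix. The absence of accumulation proved by Shen and Pang (2005) for complementarity systems with the P-property does not apply to (4), where $\theta$ acts only on the derivative of $w$.

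*Lotka–Volterra equations.* Example (5) is a cyclic interaction of the type studied by May and Leonard (1975). Accelerating cycles of invasions also occur on the logarithmic time scale in adaptive dynamics (Coquille et al., 2021, Example 5). The limit there is built along a sequence of invasion times, so its description does not go beyond their first accumulation.

*Nested accumulations.* Asarin and Maler (1998) and Bournez (1999) studied nested accumulations in systems with piecewise constant derivatives. The first step of our upper bound resembles Bournez's dimension argument. In those systems, the velocity can be chosen freely in each region. Here all velocities derive from one positive definite matrix and one vector.

*Other ingredients.* Theorem 3(1) uses the relation between angles and cyclic monotonicity due to Asplund (1970); we include the argument. Theorem 3(2) uses the representation of a regular polygon by successive reflections (Ben-Tal and Nemirovski, 2001; Kaibel and Pashkovich, 2011). Positive definiteness of TD matrices is classical (Tsitsiklis and Van Roy, 1997).

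## 4. Proof of Theorem 1

**Lemma 1.** *If a path satisfies $\theta_{I^c}=0$ a.e. on $[a,b]$, then*
$$\lambda\int_a^b\|\theta-\theta_*^I\|^2\,ds\le\langle\theta_*^I,w(a)\rangle.$$

*Proof.* We have $w_i'=0$ a.e. on $\{w_i=0\}$, so $\langle\theta,g(\theta)\rangle=\langle\theta,w'\rangle=0$ a.e. By (2), $\langle\theta,g(\theta_*^I)\rangle\ge0$ and $\langle\theta_*^I,g(\theta_*^I)\rangle=0$. Hence, a.e. on $[a,b]$,
$$\lambda\|\theta-\theta_*^I\|^2\le\langle\theta-\theta_*^I,g(\theta)-g(\theta_*^I)\rangle\le-\langle\theta_*^I,w'\rangle.$$
Integrate and use $\langle\theta_*^I,w(b)\rangle\ge0$. ∎

*Uniqueness and point 1.* Fix a path and a time $a\ge0$. Let $I=Z(a)$, and let $b>a$ be the first later time at which a coordinate of $w$ outside $I$ vanishes, possibly $b=\infty$. Lemma 1 gives $\theta=\theta_*^I$ a.e. on $[a,b)$. Thus $w$ is affine on $[a,b)$ and determined there by $w(a)$. Two paths that agree up to time $a$ therefore agree slightly longer. By continuity of $w$, this proves uniqueness on any time interval.

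The right derivative of $w$ at every $s$ is $g(\theta_*^{Z(s)})$. As $M$ is invertible, we can and do take $\theta(s)=\theta_*^{Z(s)}$ for all $s$. This function takes finitely many values and is constant on a right neighborhood of every time. Lemma 1 now gives, for any $I$,
$$\theta(a)=\theta_*^I\ \text{ and }\ w_{I^c}>0\text{ on }[a,b)\quad\Longrightarrow\quad\theta=\theta_*^I\text{ on }[a,b). \tag{6}$$

With $I=[d]$, Lemma 1 shows that $\theta$ eventually takes the value $\theta_*^{[d]}$, and (6) shows that it keeps this value. Hence $\mathcal J$ is bounded. It is closed, since its complement is the set where $\theta$ is locally constant. It contains no infinite decreasing sequence, since $\theta$ is constant to the right of the limit of such a sequence.

*Existence and point 3.* Let $\varepsilon\le\frac12$ and $L=\log\frac1\varepsilon$. The sum $m=\sum_i\theta_i^{(\varepsilon)}$ satisfies $dm/dt\le\|r\|m-\lambda m^2/d$. So all coordinates lie in $(0,B]$, for some $B$ independent of $\varepsilon$ and $t$. Set
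$$w_i^{(\varepsilon)}(s)=-\frac1L\log\theta_i^{(\varepsilon)}(sL).$$
Then $w^{(\varepsilon)}(0)\to k$, and
$$\frac{dw^{(\varepsilon)}}{ds}=g\big(\theta^{(\varepsilon)}(sL)\big),\qquad w_i^{(\varepsilon)}\ge-\frac{\log B}L,\qquad\big|w_i^{(\varepsilon)}(s)\,\theta_i^{(\varepsilon)}(sL)\big|\le\frac1L\sup_{0<x\le B}x|\log x|.$$
Every sequence $\varepsilon\to0$ has a subsequence along which $w^{(\varepsilon)}$ converges locally uniformly and $\theta^{(\varepsilon)}(\cdot\,L)$ converges weakly-$*$ in $L^\infty$. By the relations above, the limit is a path from $k$. By uniqueness, the whole family converges. Point 3 follows from
$$M\int_0^s\theta^{(\varepsilon)}(s'L)\,ds'=w^{(\varepsilon)}(s)-w^{(\varepsilon)}(0)+sr.$$

*Point 2.* Let $[a,b]\subset(0,\infty)\setminus\mathcal J$, and choose $a'<a$ so that $[a',b]$ is also contained in this set. The function $w$ is affine and nonnegative near $[a',b]$, so $Z(s)$ is a fixed set $I$ on $[a',b]$. For $i\notin I$, it follows that $\theta_i^{(\varepsilon)}\to0$ uniformly on $[a'L,bL]$.

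Write $\theta_*=\theta_*^I$ and consider Goh's function
$$V(\theta)=\sum_{i=1}^d\Big(\theta_i-\theta_{*,i}-\theta_{*,i}\log\frac{\theta_i}{\theta_{*,i}}\Big),$$
where the logarithmic term is omitted if $\theta_{*,i}=0$. It is nonnegative, and $V(\theta)\to0$ if and only if $\theta\to\theta_*$. Uniformly on $[a'L,bL]$,
$$\frac{d}{dt}V(\theta^{(\varepsilon)})=-\langle\theta^{(\varepsilon)}-\theta_*,M(\theta^{(\varepsilon)}-\theta_*)\rangle-\langle\theta^{(\varepsilon)},g(\theta_*)\rangle\le-\lambda\|\theta^{(\varepsilon)}-\theta_*\|^2+o(1).$$
Moreover, $V(\theta^{(\varepsilon)}(a'L))=O(1)+L\langle\theta_*,w^{(\varepsilon)}(a')\rangle=o(L)$.

Fix $\eta>0$. For small $\varepsilon$, whenever $V\ge\eta$, the derivative above is at most a negative constant independent of $\varepsilon$. Thus $V$ reaches $[0,\eta]$ within a time $o(L)$ and stays there. Hence $V\le\eta$ on $[aL,bL]$ for small $\varepsilon$. ∎

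We record three consequences of (4) and of uniqueness.

- *Scaling.* If $(w,\theta)$ is a path, so is $(\kappa w(\cdot/\kappa),\theta(\cdot/\kappa))$ for every $\kappa>0$.
- *Subsystems.* While $\theta_{I^c}=0$, the pair $(w_I,\theta_I)$ is a path of $(M_{II},r_I)$. Conversely, a path of this subsystem extends by $\theta_{I^c}=0$ for as long as the resulting $w_{I^c}$ stays nonnegative.
- *Initialization.* If $r\ge0$ and $y\ge0$, the path from $y+r$ reaches $y$ at time $1$, with $\theta=0$. If $k>0$ and $D=\operatorname{diag}(k)^{-1}$, then $(Dw,D^{-1}\theta)$ is the path of $(DMD,Dr)$ from $\mathbf 1$. This transformation preserves (P), the angle, the signs of $r$ and the jumps.

## 5. Proof of Theorem 2

### 5.1 The Upper Bound

Let $s$ be a jump and $I=Z(s)$. Choose $a<s$ such that $w_{I^c}>0$ on a neighborhood of $[a,s]$. By (6) and (3),
$$\theta(s')\ne\theta_*^I\quad\text{and}\quad\operatorname{supp}\theta_*^I\not\subset Z(s')\subsetneq I\qquad\text{for all }s'\in[a,s). \tag{7}$$
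In particular, the zero set at a jump strictly contains the zero sets just before it. We keep the notations $I$ and $a$ in the three steps below.

**Step 1: if $s\in\mathcal J^{(1)}$, then $|I|\ge3$.**

Suppose that $|I|\le2$, and take a jump $s'\in(a,s)$. Applying (7) at $s$ and at $s'$ shows that $Z(s')$ is a singleton $\{i\}$, and that $Z=\emptyset$ just before $s'$. So $w_i$ reaches zero with slope $-r_i$, which forces $r_i>0$. Coordinate $i$ is then active until the next jump $s''$, and $s''<s$. By (7), $\{i\}\subsetneq Z(s'')\subsetneq I$, a contradiction.

In particular, paths in dimension at most two have finitely many jumps.

**Step 2: if $s\in\mathcal J^{(1)}$ and $|I|=3$, then $\operatorname{supp}\theta_*^I=I$.**

Suppose instead, after relabeling, that $I=\{1,2,3\}$ and $\operatorname{supp}\theta_*^I\subset\{1,2\}$. By (7), $w_1$ and $w_2$ never vanish together on $[a,s)$. By Step 1, the jumps in $(a,s)$ are isolated.

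Each coordinate of $I$ is active at times arbitrarily close to $s$ from the left. Otherwise a two-dimensional subsystem would have infinitely many jumps. Coordinate $1$ is inactive whenever $2$ is active, so it is deactivated at some jump $s'\in(a,s)$.

By (7), $Z(s')$ strictly contains $\{1\}$. It does not contain $2$, so $Z(s')=\{1,3\}$. Since $\theta_1(s')=0$, (3) gives $\theta(s')=\theta_*^{\{1,3\}}=\theta_*^{\{3\}}$. In the same way, $\theta_*^{\{2,3\}}=\theta_*^{\{3\}}$. This vector therefore solves (2) for $I$. So $\theta(s')=\theta_*^I$, contradicting (7).

**Step 3: if $s\in\mathcal J^{(q)}$ with $q\ge2$, then $|I|\ge q+3$.**

For $q=2$, take $s'\in\mathcal J^{(1)}\cap(a,s)$. If $|Z(s')|\ge4$, then (7) concludes. Otherwise $|Z(s')|=3$. By Step 2, these three coordinates stay active until the next jump $s''<s$. Then $Z(s')\subsetneq Z(s'')\subsetneq I$, so $|I|\ge5$. Larger values of $q$ follow by induction from (7).

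Steps 1 and 3 give the upper bound in every dimension.

### 5.2 The Lower Bound

Example (5) has order one, and adding a decoupled coordinate covers $d=4$. So let $d\ge5$.

We construct $(M,r)$ such that, for each $j\ge5$, the subsystem $\Sigma_j$ on the coordinates $[j]$ has a path of order $j-3$. This path repeats a cycle at smaller and smaller scales, and each cycle contains a path of $\Sigma_{j-1}$ of order $j-4$.

To restart the cycle, the path of $\Sigma_{j-1}$ must leave $w=0$ after reaching it. Hence every $\theta_*^{[j-1]}$ must have an inactive coordinate. We arrange this first, and then create the cycles by a small perturbation.

**Step 1: an auxiliary problem.**

Set coordinate $4$ aside and group the other positive integers into blocks
$$B_0=(1,2,3),\qquad B_n=(3n+2,\,3n+3,\,3n+4)\quad(n\ge1).$$
Define a map $p$ by $p(1)=2$, $p(2)=3$, $p(3)=1$, and by the following rule for $n\ge1$. The first, second and third elements of $B_n$ are sent to the second, first and third elements of $B_{n-1}$. Thus $p(5),\dots,p(10)$ are $2,1,3,6,5,7$. On $\{j\ge5\}$, the map $p$ is injective and satisfies $p(j)\le j-2$.

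Let $N_j=[j]\setminus\{4\}$. Define a matrix $H^0$ indexed by $N_d$ as follows. Its block on $B_0$ is
$$R=\Big(\tfrac23-1_{\{i=p(j)\}}\Big)_{i,j\le3}=\frac13\begin{pmatrix}2&2&-1\\-1&2&2\\2&-1&2\end{pmatrix}.$$
For $j\ge5$, set $H^0_{j,p(j)}=1$ and $H^0_{p(j),j}=-1$. All other entries vanish. Finally, let $\tau\in\mathbb R^{N_d}$ equal $\Lambda^nh$ on $B_n$, where $h=(2,2,10)$.

**Lemma 2.** *For $\Lambda$ large enough, the following holds for each $4\le j\le d$. Let $I_j=N_j\setminus\{p(j+1)\}$. Then $H^0_{I_jI_j}$ is invertible, and the vector $x$ supported in $I_j$ with $(H^0x-\tau)_{I_j}=0$ satisfies*
$$x_{I_j}>0,\qquad(H^0x-\tau)_{p(j+1)}>0.$$

*Proof.* The matrix $R$ is orthogonal, and its symmetric part $\frac12\mathrm{Id}+\frac16\mathbf 1\mathbf 1^\top$ is positive definite. If $\Pi$ exchanges the first two coordinates, then $\Pi R^{-1}\Pi=R$.

For $j=4$, we have $x=(7,0,8)$ and $Rx-h=(0,1,0)$, as required.

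Now let $j$ be the $\ell$-th element of $B_n$, with $n\ge1$. For $\ell=1,2,3$ respectively, $p(j+1)$ is the first element of $B_{n-1}$, the third element of $B_{n-1}$, or the second element of $B_n$. The blocks of $y=H^0x-\tau$ are
$$y^0=Rx^0-\Pi x^1-h,\qquad y^m=\Pi x^{m-1}-\Pi x^{m+1}-\Lambda^mh\quad(1\le m\le n). \tag{8}$$
Here $x^{n+1}=0$, and only the first $\ell$ entries of $y^n$ are relevant.

Use the equations $y^0=\dots=y^{n-2}=0$ to eliminate $x^0,\dots,x^{n-2}$ in turn. Since $\Pi R^{-1}\Pi=R$, the pivot is $R$ at each step. What remains is
$$y^{n-1}=Rx^{n-1}-\Pi x^n-h',\qquad y^n=\Pi x^{n-1}-\Lambda^nh,$$
with a constant vector $h'=O(\Lambda^{n-1})$.

Restricted to the indices in $I_j$, this system has a matrix of the form $\begin{pmatrix}R'&-E^\top\\E&0\end{pmatrix}$. Here $R'$ is a principal submatrix of $R$, and the rows of $E$ are distinct coordinate vectors. Such a matrix is invertible: a kernel vector $(z,z')$ has $\langle z,R'z\rangle=\langle Ez,z'\rangle=0$, so $z=0$ and then $z'=0$.

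Divide by $\Lambda^n$ and let $\Lambda\to\infty$. Direct substitution gives the following limits.

| $\ell$ | $x^{n-1}$ | $x^n$ | $y^{n-1}$ | first $\ell$ entries of $y^n$ |
|---|---|---|---|---|
| 1 | $(0,2,1)$ | $(2,0,0)$ | $(1,0,0)$ | $(0)$ |
| 2 | $(2,2,0)$ | $(\frac23,\frac83,0)$ | $(0,0,\frac23)$ | $(0,0)$ |
| 3 | $(3,2,10)$ | $(7,0,8)$ | $(0,0,0)$ | $(0,1,0)$ |

So the required strict inequalities hold in the last two blocks for large $\Lambda$. For the earlier blocks, (8) gives $x^{m-1}=x^{m+1}+\Pi(\Lambda^mh+y^m)>0$, successively for $m=n-1,\dots,1$. ∎

Fix such a $\Lambda\ge5$. Then $\tau_i$ is positive and nondecreasing in $i$.

**Step 2: a positive definite matrix with the required fixed points.**

For small $\delta>0$, define $G^0\in\mathbb R^{d\times d}$ column by column:

- For $j\le3$: $G^0_{ij}=-1_{\{i=p(j)\}}$ if $i\le3$, $\ G^0_{4j}=-\frac23$, and $G^0_{ij}=1_{\{p(i)=j\}}-\frac23$ if $i\ge5$.
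- For $j=4$: $G^0_{44}=0$, and $G^0_{i4}=-\delta\tau_i$ if $i\ne4$.
- For $j\ge5$: $G^0_{ij}=-1_{\{i=p(j)\}}$ if $i\le j$, and $G^0_{ij}=1_{\{p(i)=j\}}-\delta\tau_i$ if $i>j$.

We require $\delta\tau_i\le\frac23$ for all $i$. Then $G^0$ has zero diagonal and entries in $[-1,1]$. Moreover,
$$\text{for }j\ge5,\text{ the only positive entry of column }p(j)\text{ is }G^0_{j,p(j)}\ge\tfrac13. \tag{9}$$
We set
$$M^0=G^0+c\,\mathbf 1\mathbf 1^\top,\qquad r=c\,\mathbf 1,$$
with $c$ large. The purpose of this form is that $g(e_j)$ is the $j$-th column of $G^0$.

To check (P), define $H_{ij}=G^0_{ij}-G^0_{4j}-G^0_{i4}$ for $i,j\in N_d$. Then $H=H^0+\delta\Delta$, where $\Delta_{ij}=0$ if $i>j\ge5$ and $\Delta_{ij}=\tau_i$ otherwise.

The symmetric part of $H^0$ is positive definite on $B_0$ and zero elsewhere. On the indices $\ge5$, the symmetric part of $\Delta$ is
$$\tfrac12\operatorname{diag}(\tau_i)+\tfrac12\big(\tau_{\min(i,j)}\big)_{i,j}.$$
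This matrix is positive definite, because $\tau$ is positive and nondecreasing. Taking a Schur complement shows that $H$ satisfies (P) for small $\delta$.

If $\langle\mathbf 1,\theta\rangle=0$, then $\langle\theta,G^0\theta\rangle=\langle\theta_{N_d},H\theta_{N_d}\rangle$. So $G^0$ is positive definite on $\mathbf 1^\perp$, and $M^0$ satisfies (P) for large $c$.

We now identify the fixed points. For small $\delta$, Lemma 2 holds with $H$ in place of $H^0$, with vectors $x$ that stay bounded as $\delta\to0$. Given $j\ge4$ and the corresponding $x$, set $\vartheta_i=\delta x_i$ for $i\ne4$ and $\vartheta_4=1-\delta\sum_ix_i>0$. For $i\in N_j$,
$$(G^0\vartheta)_i-(G^0\vartheta)_4=\delta(Hx-\tau)_i.$$
Let $\nu=c/(c+(G^0\vartheta)_4)$, which is positive for large $c$. Then $g_4(\nu\vartheta)=0$, and $g_i(\nu\vartheta)=\nu\delta(Hx-\tau)_i$ for $i\in N_j$. Hence $\theta_*^{[j]}=\nu\vartheta$. Also, $\theta_*^{[3]}=\frac c{3c-1}(1,1,1)$.

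Fix $\delta$ and then $c$. We have shown that
$$\operatorname{supp}\theta_*^{[3]}=[3],\qquad\operatorname{supp}\theta_*^{[j]}=[j]\setminus\{p(j+1)\}\ \text{ and }\ g_{p(j+1)}(\theta_*^{[j]})>0\quad(4\le j\le d). \tag{10}$$

**Step 3: uniform estimates.**

Keep $r$ fixed. Assumption (P) and the properties (10) are open conditions on the matrix. Choose a compact neighborhood $\mathcal U$ of $M^0$ on which they hold, with a common $\lambda$ and a common lower bound $b>0$ on the positive coordinates of the vectors $\theta_*^{[j]}$, $j\ge3$.

We say that $y\ge0$ *drains* in $\Sigma_j$ if the path of $\Sigma_j$ from $y$ reaches $w=0$. The *drain time* is the first time it does so. There is $\Gamma\ge1$ such that, for all matrices in $\mathcal U$ and all $3\le j\le d$,
$$\|g(\theta_*^I)\|_\infty\le\Gamma\ \text{ for all }I,\qquad\text{and any drain time of }y\text{ in }\Sigma_j\text{ is at most }\Gamma\|y\|_1. \tag{11}$$

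The first bound follows from $\lambda\|\theta_*^I\|^2\le\langle r,\theta_*^I\rangle$. For the second, let $T$ be the drain time. If $\theta(s)=\theta_*^{[j]}$, then $w$ is nondecreasing after $s$ by (6), so this cannot happen for $s<T$. By (3), $Z(s)$ then misses a coordinate of $\operatorname{supp}\theta_*^{[j]}$. Thus $\|\theta(s)-\theta_*^{[j]}\|\ge b$ on $[0,T)$, and Lemma 1 gives $\lambda b^2T\le\langle\theta_*^{[j]},y\rangle$.

**Step 4: the perturbation.**

Fix $K>\max(2\Gamma^2,d+1)$, and let $\sigma>0$ satisfy
$$2\Gamma^2K^d\sigma<\tfrac13. \tag{12}$$
Set $\xi^j=e_{p(p(j))}$ for $j\le3$, and $\xi^4=0$. For $j\ge5$, write $a=p(j)$ and $\bar a=\max(a,3)$, and set
$$\xi^j=-\sum_{i<j}G^0_{ia}\,e_i+\sigma\sum_{\bar a<i<j}K^ie_i.$$
By (9), $\xi^j\ge0$. Moreover, $\|\xi^j\|_1\le d+1$.

Let $\Xi$ be the matrix with columns $\xi^j$. Our matrix is
$$M=M^0+\sigma\,\Xi,$$
with $\sigma$ small enough that $M\in\mathcal U$. For this matrix, $g(e_j)=G^0e_j+\sigma\xi^j$.

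**Step 5: the paths.**

By uniqueness, it suffices to exhibit solutions of (4).

*(a) The first spiral.* Let $j\le3$. In $\Sigma_3$, taking $\theta=e_j$ for one unit of time moves $w$ from $e_{p(j)}$ to $\sigma e_{p(p(j))}$. By scaling, each of $e_1,e_2,e_3$ drains at time $1/(1-\sigma)$. This time is a jump of order at least one.

*(b) Leaving $e_j$.* Let $j\ge4$. The path of $\Sigma_j$ from $e_j$ starts with $\theta=\theta_*^{[j-1]}$. We have $g_j(\theta_*^{[j-1]})<0$, for otherwise this vector would equal $\theta_*^{[j]}$, whose support contains $j$.

For $j=4$, (10) then shows that $e_4$ drains. For $j\ge5$, (10) shows that the path reaches a positive multiple of $e_{p(j)}$. From $e_{p(j)}$, taking $\theta=e_j$ for one unit of time moves $w$ to $\sigma\xi^j$. Thus the path from $e_j$ reaches a positive multiple of $\xi^j$, without meeting $0$.

*(c) The induction.* We prove that, for $5\le j\le d$, the vector $e_j$ drains in $\Sigma_j$ at a jump of order at least $j-3$. Assume this for all smaller indices that are at least $5$. Let $a=p(j)$ and $\bar a=\max(a,3)$, so that $\bar a\le j-2$.

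Start $\Sigma_{j-1}$ from $\xi^j$. Taking $\theta=e_a$ on $[0,1)$ gives
$$w(s)=-(1-s)\sum_{i<j}G^0_{ia}e_i+\sigma\Big(s\,\xi^a+\sum_{\bar a<i<j}K^ie_i\Big).$$
This vector is nonnegative and has $w_a=0$, so it is the path. At time $1$ it equals $\sigma\zeta^{j-1}$, where
$$\zeta^i=\xi^a+\sum_{\bar a<l\le i}K^le_l,\qquad\|\zeta^i\|_1\le2K^i\qquad(\bar a\le i<j).$$

We claim that each $\zeta^i$ drains in $\Sigma_i$. For $\zeta^{\bar a}=\xi^a$, this follows from (a) if $a\le3$, and from (b) and the induction hypothesis if $a\ge5$.

Suppose that $\zeta^{i-1}$ drains in $\Sigma_{i-1}$. By (11), it does so within time $2\Gamma K^{i-1}$, during which $w_i$ decreases by at most $2\Gamma^2K^{i-1}<K^i$. So the path of $\Sigma_i$ from $\zeta^i$ follows that of $\Sigma_{i-1}$ and arrives at a positive multiple of $e_i$. From there it drains, by (b) if $i=4$ and by the induction hypothesis if $i\ge5$. This proves the claim.

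Consequently, $\xi^j$ drains in $\Sigma_{j-1}$ by time $1+2\Gamma K^{j-1}\sigma$. At or before its drain time, this path has a jump of order at least $j-4$. For $j=5$, this is because it contains the spiral (a). For $j\ge6$, it is because it ends with a scaled copy of the path from $e_{j-1}$.

Now add coordinate $j$, starting from $w_j=0$. By (9), $w_j$ grows with slope at least $\frac13$ on $[0,1]$. By (11) and (12), it then loses less than $\frac13$ before the drain time. So the path extends to $\Sigma_j$, where it ends at a positive multiple of $e_j$. The jump of order at least $j-4\ge1$ persists, since its order is determined by the jumps that precede it.

Combining this with (b), the path of $\Sigma_j$ from $e_j$ returns to $\kappa e_j$ at some time $T$, with $\kappa>0$. It does not meet $0$ on the way, and it has a jump of order at least $j-4$ in $(0,T]$.

By scaling, this cycle repeats with durations $\kappa^nT$. Since $\mathcal J$ is bounded, $\kappa<1$. So $e_j$ drains at time $T/(1-\kappa)$, which is a jump of order at least $j-3$. This completes the induction.

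For $j=d$, the path from $e_d+r>0$ has order at least $d-3$. The initialization property of Section 4 reduces to $k=\mathbf 1$. ∎

## 6. Proof of Theorem 3

### 6.1 Small Angles

Suppose that a path has at least $2^d$ jumps. Its first $2^d$ jumps are isolated, and $\theta$ has at most $2^d$ possible values. So there are successive values $\theta^0,\dots,\theta^N$, not all equal, with $\theta^N=\theta^0$ and $2\le N\le2^d$.

By continuity of $w$, the support of $\theta^n$ lies in the zero set at the next jump. Hence (2) gives $\langle\theta^{n+1}-\theta^n,g(\theta^{n+1})\rangle\le0$.

Write $\theta^n=\sum_{l=0}^{N-1}c_le^{2\pi\mathrm iln/N}$ with $c_l\in\mathbb C^d$. Summing over the cycle gives
$$0\ge\sum_{n=0}^{N-1}\langle\theta^{n+1}-\theta^n,M\theta^{n+1}\rangle=N\sum_{l=1}^{N-1}\operatorname{Re}\big[(1-e^{2\pi\mathrm il/N})\,c_l^*Mc_l\big].$$
The first factor has argument at most $\frac\pi2-\frac\pi N$ in absolute value, and $\varphi(M)<\frac\pi N$. So every term with $c_l\ne0$ is positive. Therefore $c_l=0$ for all $l\ge1$, and the values $\theta^n$ are all equal. This is a contradiction. ∎

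### 6.2 Exponentially Small Angles

We first treat $q=1$, so that $d=2m$. We make a planar projection of $\theta$ travel around a regular polygon with $N=2^m$ vertices. Let $\alpha=\pi/N$ and fix $\varphi'$ with $\alpha<\varphi'<\min(\varphi,\frac\pi2)$. We identify $\mathbb R^2$ with $\mathbb C$.

**Step 1: the polygon.**

Let $v_n=e^{\mathrm i(2n+1)\alpha}$, with $n$ taken modulo $N$, and let $\nu_l=\mathrm ie^{\mathrm i2^l\alpha}$ for $1\le l\le m$. The reflection with normal $\nu_l$ sends $v_n$ to $v_{2^l-1-n}$. Moreover, $\langle\nu_l,v_n\rangle<0$ for $0\le n<2^{l-1}$.

Write $\theta=(a_1,b_1,\dots,a_m,b_m)$ and $x^l=v_0+2\sum_{j\le l}a_j\nu_j$. Consider the equations
$$a_l+b_l=-\langle\nu_l,x^{l-1}\rangle\qquad(1\le l\le m).$$
We write them as $B\theta=\beta$, and we write $x^m=v_0+X\theta$.

Set one variable of each pair $(a_l,b_l)$ to zero. The system is then triangular with unit diagonal. We get $x^l=x^{l-1}$ if $a_l=0$, while $x^l$ is the reflection of $x^{l-1}$ if $b_l=0$. By induction on $l$, the other variable of each pair is positive, and the $N$ choices give the $N$ vertices.

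Let $\vartheta^n$ be the solution with $x^m=v_n$, and let $I_n$ be its support. The columns of $B$ indexed by $I_n$ form an invertible matrix. The choices are ordered as in the reflected Gray code, so $I_{n+1}\setminus I_n$ is a single index $i_n$, also for $n=N-1$. Finally, $a_m=0$ for $0\le n<N/2$ and $b_m=0$ for $N/2\le n<N$.

**Step 2: the system.**

The vector $\eta=(4^{-l})_{l\le m}$ satisfies $B^\top\eta>0$, and therefore $\langle\eta,\beta\rangle=\langle B^\top\eta,\vartheta^0\rangle>0$. Fix $W=\mathrm{Id}+t\eta\eta^\top$ with $t>0$ so large that $B^\top W\beta>0$.

Let $Q$ be the rotation by $-\varphi'$. For large $\mu$, define $(M,r)$ through
$$g(\theta)=\mu B^\top W(B\theta-\beta)+X^\top Q(v_0+X\theta)+\mu^{-1}\theta.$$
Then (P) holds, $\varphi(M)\le\varphi'$, and $r>0$.

For $h\in\mathbb R^d$, let $F_nh$ be the unique element of $h+\operatorname{range}B^\top$ that vanishes on $I_n$. The map $F_n$ is linear.

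Let $\theta^{n,\mu}$ be the vector supported in $I_n$ with $g(\theta^{n,\mu})_{I_n}=0$. Dividing this equation by $\mu$ shows that $\theta^{n,\mu}\to\vartheta^n$ as $\mu\to\infty$. Hence $\theta^{n,\mu}$ is positive on $I_n$ for large $\mu$, and
$$g^{n,\mu}:=g(\theta^{n,\mu})=F_n\big(X^\top Q(v_0+X\theta^{n,\mu})+\mu^{-1}\theta^{n,\mu}\big)\longrightarrow g^n:=F_nX^\top Qv_n.$$

**Step 3: a spiral in the limit $\mu\to\infty$.**

For $z\in\mathbb R^2$, let $y^n(z)=-F_nX^\top z$. Given $i\notin I_n$, let $n'$ be such that $I_{n'}\setminus I_n=\{i\}$. Since $B(\vartheta^{n'}-\vartheta^n)=0$,
$$y^n(z)_i\;\vartheta^{n'}_i=\langle y^n(z),\vartheta^{n'}-\vartheta^n\rangle=\langle z,v_n-v_{n'}\rangle. \tag{13}$$

Set
$$\kappa=\frac{\tan\varphi'-\tan\alpha}{\tan\varphi'+\tan\alpha}\in(0,1),\qquad z_n=\kappa^ne^{2\mathrm in\alpha},\qquad w^n=y^n(z_n)\qquad(n\ge0).$$
The linear form $\langle z_n,\cdot\rangle$ is maximized over the vertices exactly at $v_{n-1}$ and $v_n$. By (13), $w^n\ge0$, and its zero set is exactly $I_{n-1}\cup I_n$. Likewise $y^n(z_{n+1})$ vanishes on $I_{n+1}$, so it equals $w^{n+1}$.

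The number $e^{-\mathrm i\alpha}-\kappa e^{\mathrm i\alpha}$ has argument $-\varphi'$. So $z_{n+1}=z_n-t_nQv_n$ for some $t_n>0$, and therefore
$$w^{n+1}=w^n+t_ng^n.$$
Since $v_{n+1}\ne v_{n-1}$, (13) gives $w^n_{i_n}>0=w^{n+1}_{i_n}$. Hence $g^n_{i_n}<0$.

**Step 4: the spiral persists for finite $\mu$.**

Let $E_n$ be the space of vectors that vanish on $I_{n-1}\cup I_n$. For large $\mu$, the formula
$$w\longmapsto w-\frac{w_{i_n}}{g^{n,\mu}_{i_n}}\,g^{n,\mu}$$
defines a linear map $E_n\to E_{n+1}$. Let $\Phi^\mu:E_0\to E_0$ be the composition of these $N$ maps. As $\mu\to\infty$, it converges to a map $\Phi$ with $\Phi w^0=\kappa^Nw^0$.

This eigenvalue is algebraically simple. Indeed, for $w\in E_0$, the vector $\Phi w-w$ lies in $E_0$ and in $\operatorname{range}B^\top+\operatorname{range}X^\top$. It thus equals $y^0(z)$ for some $z$, and (13) gives $\langle z,v_0-v_{-1}\rangle=0$. So it is a multiple of $w^0$. Hence $\Phi$ induces the identity on $E_0/\mathbb Rw^0$, while $\kappa^N\ne1$.

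For large $\mu$, the map $\Phi^\mu$ therefore has a real eigenvalue $\kappa_\mu\in(0,1)$, with an eigenvector $w^{0,\mu}\to w^0$. Its successive images $w^{n,\mu}\in E_n$, for $0\le n\le N$, converge to $w^n$. So they are positive outside $I_{n-1}\cup I_n$.

Fix such a $\mu$. The segment from $w^{n,\mu}$ to $w^{n+1,\mu}$ is a piece of path with $\theta=\theta^{n,\mu}$. Thus the path from $w^{0,\mu}$ reaches $\kappa_\mu w^{0,\mu}$ at some time $T$, after $N$ plateaus. By scaling, it reaches $0$ at a jump of order at least one. The same holds from $w^{0,\mu}+r>0$.

**Step 5: higher orders.**

Suppose that $(\widehat M,\widehat r)$ satisfies (P) and has angle less than $\varphi$. Suppose also that its path $(\widehat w,\widehat\theta)$ from some $\widehat k>0$ reaches $0$ at a jump $\widehat T$ of order at least $q\ge1$.

Append to the system of Step 4 new coordinates $\widetilde\theta$, with
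$$\widetilde g(\theta,\widetilde\theta)=\Lambda\widehat M\widetilde\theta-Ka_m\widehat r+b_m\widehat k.$$
Here $K,\Lambda>0$ are constants to be chosen. The original coordinates are unaffected.

Start from $(w^{0,\mu},0)$. During the first $N/2$ plateaus, $a_m=0$. We take $\widetilde\theta=0$, and $\widetilde w$ grows to $h\widehat k$, where $h=\int_0^Tb_m$. During the last $N/2$ plateaus, $b_m=0<a_m$, and the path is
$$\widetilde w(s)=h\,\widehat w(\chi(s)),\qquad\widetilde\theta(s)=\frac{Ka_m(s)}\Lambda\,\widehat\theta(\chi(s)),\qquad\chi(s)=\frac Kh\int_0^sa_m.$$
Choose $K$ so that $\chi(T)=\widehat T$. Then $T$ is a jump of order at least $q$, and the state at time $T$ is $\kappa_\mu(w^{0,\mu},0)$. By scaling, the path reaches $0$ at a jump of order at least $q+1$.

The new system has the vector $(r,0)\ge0$ in place of $r$. Its path from $(w^{N/2,\mu}+r,\,h\widehat k)>0$ joins the above path at time $1$.

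Finally, the congruence by $\operatorname{diag}(\mathrm{Id},\Lambda^{-1/2}\mathrm{Id})$ turns the new matrix into $M\oplus\widehat M+O(\Lambda^{-1/2})$. So, for large $\Lambda$, it satisfies (P) and has angle less than $\varphi$.

Induction on $q$ and the reduction to $k=\mathbf 1$ conclude the proof. ∎

## 7. Proof of Corollary 1

Point 1 and the upper bound in point 3 follow from the first part of Proposition 1, with Theorems 3(1) and 2 respectively.

For point 2, apply Theorem 3(2) with $\varphi=\arcsin\gamma$, and then the second part of Proposition 1. The same proposition realizes the example of Theorem 2 whenever $\gamma>\sin\varphi(M)$, which completes point 3. ∎

## 8. Conclusion

Positive definiteness alone makes a DLN jump between fixed points in the limit of small initialization. Finiteness of the set of jumps requires more, such as symmetry or anti-correlation. In their absence, the sharp bound is $d-3$ nested levels of accumulation, and an exponentially small asymmetry is enough to create infinitely many plateaus.

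Three questions remain open. The exponent of the critical angle is determined here only up to a factor of two. Our examples of high order are finely tuned, and we do not know the largest order that occurs on an open set of data. Finally, we have not estimated how many plateaus are visible at a given $\varepsilon>0$.

## Appendix A. Proof of Proposition 1

For $c\in\mathbb C^d\setminus\{0\}$ and $f=\sum_ic_i\psi_i$,
$$c^*Mc=\mathbb E|f(Y_0)|^2-\gamma\,\mathbb E\big[\overline{f(Y_0)}f(Y_1)\big].$$
By stationarity and the Cauchy–Schwarz inequality, this number lies in the disc with center $\mathbb E|f(Y_0)|^2>0$ and radius $\gamma\,\mathbb E|f(Y_0)|^2$. This gives (P) and $\sin\varphi(M)\le\gamma$.

For the converse, consider chains with positive transition probabilities and centered features. The matrices they produce are closed under congruence, by a linear change of features. They are also closed under direct sums, by taking independent chains.

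Apply the normal form of skew-symmetric matrices to $S^{-1/2}AS^{-1/2}$. It shows that $M$ is congruent to a direct sum of blocks $(1)$ and of $2\times2$ blocks representing multiplication by $\cos\phi\;e^{\mathrm i\phi}$, with $0\le\phi\le\varphi(M)$.

A block $(1)$ is produced by independent uniform signs. For a $2\times2$ block, write $\cos\phi\;e^{\mathrm i\phi}=1-\gamma\bar\zeta$, where $|\zeta|=\sin\phi/\gamma<1$. For large $n\ge3$, there is a law with full support on the $n$-th roots of unity and with mean $\zeta$. Take the multiplicative random walk with this step law, and the features $\psi(y)=\sqrt2(\operatorname{Re}y,\operatorname{Im}y)$. Their covariance is the identity, and the resulting matrix is multiplication by $1-\gamma\bar\zeta$.

Once $M$ is realized, the reward $\rho=\langle\mathbb E[\psi\psi^\top]^{-1}r,\psi\rangle$ realizes $r$. ∎

## Appendix B. Proof of Proposition 2

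Let $I'\subset I$, and let $x_+$ and $x_-$ be the positive and negative parts of $\theta_*^{I'}-\theta_*^I$. On the support of $x_+$, we have $g_i(\theta_*^{I'})=0\le g_i(\theta_*^I)$. Using the signs of the off-diagonal entries,
$$0\ge\langle x_+,M(x_+-x_-)\rangle\ge\langle x_+,Mx_+\rangle.$$
So $x_+=0$, that is, $\theta_*^{I'}\le\theta_*^I$.

By (7), $\theta$ therefore increases at each isolated jump. By (3), its support grows strictly. If there were more than $d$ jumps, the first $d+1$ would be isolated and the support would grow $d+1$ times, which is impossible. ∎
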